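# DOME: Optimal Deadline Stretch, under the Unique Games Conjecture, for LLM Task Graphs with Independent Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that runs a task graph on several LLMs must choose an executor for each node so that the graph meets its deadline with high probability. JOVE (Zhang et al., 2026) enforces this with node quantiles and a union bound, which on $n$ nodes can require a deadline $n/2$ times longer than necessary. We determine how far an efficient allocator must stretch the deadline. Latency laws are known, executors are fixed before execution, and cost and violation probability may grow by a constant factor.

For independent latencies, the answer is the *width* $w$ of the executor pool: the largest number of candidates at one node whose latency distribution functions pairwise cross. Our algorithm, DOME, achieves stretch $w+\epsilon$. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves $w-\epsilon$, even if all nodes share one pool and every latency takes at most two values. If instead both the allocator and its benchmark must be safe under every dependence between latencies, stretch $1+\epsilon$ is achievable for every pool.

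## 1 Introduction

LLM executors differ in accuracy, price, and speed, and their speed is random. One model may often be slightly late, while another is usually prompt but occasionally stalls. Which is preferable depends on the surrounding task graph. Small delays accumulate along a long path, whereas a node that waits for many inputs is exposed to rare stalls.

Earlier work approaches this choice in three ways. (1) Time–cost tradeoff algorithms have approximation guarantees for deterministic durations (Skutella, 1998). (2) Stochastic programming methods handle random durations by solving integer programs (Shen et al., 2010). (3) JOVE replaces each latency by a quantile, which turns the chance constraint into a deterministic critical-path constraint (Zhang et al., 2026). Its authors identify this reduction as a main focus of their work and note that it may be conservative. **This leads to our question:** how closely can an efficient allocator match the best allocation that satisfies the actual chance constraint?

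**Challenges and our design.** We measure the loss by the *stretch*, the factor by which the deadline is extended.

(1) The first challenge is that the violation probability is not convex in the allocation, and two executors need not be comparable in speed. We relax the constraint to a convex one and round within groups of executors that are ordered by stochastic dominance. We call the algorithm **DOME**, for **D**ominance-**O**rdered **M**odel s**E**lection. Its stretch is essentially the number of groups.

(2) The second challenge is to show that this loss is necessary. Known hardness results for deterministic durations do not suffice, because that problem becomes easy once both cost and deadline may be relaxed. We construct graphs in which joins of different fan-in expose the delays of different executors.

The contributions are:

- **An exact threshold for independent latencies.** With constant-factor slack in cost and violation probability, stretch $w+\epsilon$ is achievable for pools of width $w$ (Theorem 3.3). Under the Unique Games Conjecture, stretch $w-\epsilon$ is NP-hard (Theorem 3.5). This lower bound is our main result.
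- **Hardness of feasibility alone.** Under the same conjecture, stretch $K-1-\epsilon$ is NP-hard with $K\ge3$ executors even when all executors are free (Corollary 3.6).
- **A nearly tight reduction for arbitrary dependence.** A linear-size mixed-integer linear program (MILP) is safe under every dependence. Among allocations with that guarantee, it loses at most a factor 3 in the deadline and nothing in cost or violation probability. Rounding it gives stretch $1+\epsilon$, with constant-factor slack in those two quantities (Theorem 3.2).

## 2 Related Work

**Deterministic task graphs.** With fixed durations, executor selection is the discrete time–cost tradeoff problem. Skutella (1998) obtains stretch $1+\epsilon$ at $1+1/\epsilon$ times the optimal cost. For an exact deadline, Svensson (2013) rules out every constant cost factor under the Unique Games Conjecture, and Daboul et al. (2020) refine this for bounded depth. Our lower bound instead allows both relaxations at once. It follows Svensson (2013) and Lee (2017) in using layered long codes and reachability. The multiscale latency gadget and the threshold it yields are, to our knowledge, new.

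**Random durations and chance constraints.** Computing the deadline probability exactly is #P-hard (Hagstrom, 1988). Cohen et al. (2015) approximate it for series–parallel plans. Our algorithms use three established ideas: separating exceptional delays (Kleinberg et al., 2000), convex surrogates for chance constraints (Nemirovski and Shapiro, 2006), and filtering (Lin and Vitter, 1992). For unknown dependence, Meilijson and Nádas (1979) bound expected tardiness using planned node durations, and Padmanabhan et al. (2022) compute worst-case tail probabilities for fixed marginals. Our MILP uses a truncated Meilijson–Nádas bound, and we prove that it is nearly tight for the chance constraint.

## 3 Method

We state the allocation problem (Section 3.1) and treat arbitrary dependence (Section 3.2). We then give DOME for independent latencies (Section 3.3) and the matching lower bound (Section 3.4). Proofs are in Appendix A.2.

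### 3.1 Problem formulation

A query is a directed acyclic graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n$ nodes. Node $i$ has a set $\mathcal A_i$ of at most $K$ executors. Executor $a$ has cost $c_i(a)\ge0$ and random latency $D_i(a)\ge0$, whose law has finite support and is part of the input. An allocation $\mathbf a=(a_i)$ is fixed before execution.

**Graph-level cost and latency.** For durations $\mathbf d$, let $L(\mathbf d)=\max_P\sum_{i\in P}d_i$, where $P$ ranges over directed paths. Write
$$c(\mathbf a)=\sum_i c_i(a_i),\qquad L_{\mathbf a}=L\big((D_i(a_i))_i\big).$$

**Objective and constraint.** Given a deadline $\mu>0$ and a risk level $\delta\in(0,1/2]$, the problem is
$$\mathrm{OPT}=\min\{c(\mathbf a):\ \Pr(L_{\mathbf a}>\mu)\le\delta\}.\tag{1}$$
In the *independent model*, latencies of different nodes are independent. In the *robust model*, every probability bound must hold for all joint laws with the given marginals.

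JOVE's per-query objective is a sum of node scores, and its verification decisions do not affect latency. It therefore takes the form (1) when $c_i(a)$ is the best score at node $i$ minus the best score attainable there with executor $a$.

**Stretch.** A stretch $\alpha$ is *achievable* if there are a constant $\beta\ge1$ and a randomized algorithm, polynomial in the input size and $1/\delta$, with the following property. On every feasible instance, it returns with probability at least $2/3$ an allocation satisfying
$$c(\mathbf a)\le\beta\,\mathrm{OPT},\qquad \Pr(L_{\mathbf a}>\alpha\mu)\le\beta\delta.$$

**Width.** Executor $a$ is *at least as fast as* $a'$ if $\Pr(D_i(a)>x)\le\Pr(D_i(a')>x)$ for all $x$. A *dominance chain* is a set of pairwise comparable executors. The width $w$ is the least number such that every $\mathcal A_i$ splits into at most $w$ dominance chains. By Dilworth's theorem, it is the largest number of pairwise incomparable executors at one node, and the chains can be found by bipartite matching. Deterministic latencies have $w=1$.

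### 3.2 Buffered MILP formulation

JOVE assigns risk shares $\delta_i$ with $\sum_i\delta_i\le\delta$ and requires the critical path of the $(1-\delta_i)$-quantiles to meet the deadline. Optimizing the shares does not make this condition tight.

**Proposition 3.1 (Loss of the quantile reduction).** *For every $n\ge2$, some allocation on $n$ nodes is feasible at deadline $1$ in the robust model, while its quantile critical path is at least $n/2$ for every choice of shares.*

We instead let all nodes share one time buffer $b\in(0,2\mu]$. Let $q_i(a)=\Pr(D_i(a)>\mu)$. For a planned duration $d\ge0$, define
$$\psi_i(a,d)=q_i(a)+\frac1b\,\mathbb E\big[(D_i(a)-d)_+\,\mathbf 1\{D_i(a)\le\mu\}\big].$$
The buffered condition at level $r$ asks for $\mathbf d\ge0$ with
$$L(\mathbf d)\le\mu,\qquad \sum_i\psi_i(a_i,d_i)\le r.\tag{2}$$
Appendix A.1 writes (2) as a MILP whose only integer variables are the executor choices.

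**Theorem 3.2 (Arbitrary dependence).** *In the robust model:*

1. *Condition (2) implies $\Pr(L_{\mathbf a}>\mu+b)\le r$.*
2. *Every allocation feasible for (1) satisfies (2) with $r=2\mu\delta/b$.*
3. *For $\epsilon\in(0,1/4]$, a deterministic polynomial-time algorithm finds, on every feasible instance, an allocation with $c(\mathbf a)\le\mathrm{OPT}/\epsilon$ and $\Pr(L_{\mathbf a}>(1+5\epsilon)\mu)\le2\delta/\epsilon^2$.*

**Interpretation.** With $b=2\mu$ and $r=\delta$, the MILP solution costs at most $\mathrm{OPT}$ and meets deadline $3\mu$ at the original risk level.

The robust benchmark can be much weaker than the independent one (cf. Agrawal et al., 2012). Consider $m$ parallel paths of $m$ nodes, each node having latency $1$ with probability $1/m$ and $0$ otherwise. Independent latencies give $L=O(\log m)$ with high probability, while delaying one uniformly chosen path gives $L=m$. The independent model therefore needs its own algorithm.

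### 3.3 Allocation under independent latencies

DOME draws $N=\lceil n^2\delta^{-2}\log(10K)\rceil$ scenarios. In scenario $j$, it draws an independent uniform $U_i^j\in(0,1)$ for each node. It sets $D_i^j(a)$ to the smaller of $\mu$ and the $U_i^j$-quantile of $D_i(a)$. Within a dominance chain, a faster executor is then at least as fast in every scenario.

For probability vectors $z_i$ on $\mathcal A_i$, let $\bar D_i^j=\sum_a z_i(a)D_i^j(a)$. DOME solves
$$\min_{\mathbf z}\sum_{i,a}c_i(a)z_i(a)\quad\text{s.t.}\quad\sum_{i,a}q_i(a)z_i(a)\le2\delta,\qquad\frac1N\sum_{j}\big(L(\bar{\mathbf D}^j)-\mu\big)_+\le5\delta\mu.\tag{3}$$
This becomes a linear program after adding finish-time variables for each scenario. DOME then rounds each node separately:

1. Discard every executor whose $c_i(a)$ or $q_i(a)$ exceeds $1/\epsilon$ times the corresponding $z_i$-average.
2. Choose the dominance chain with the largest remaining $z_i$-mass.
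3. Select the fastest remaining executor in that chain.

**Theorem 3.3 (DOME).** *Consider a feasible instance of width $w$ in the independent model, and let $\epsilon\in(0,1/4]$. With probability at least $0.98$, DOME returns an allocation with*
$$c(\mathbf a)\le\mathrm{OPT}/\epsilon,\qquad\Pr\big(L_{\mathbf a}>(1+6\epsilon)w\mu\big)\le8\delta/\epsilon.$$

### 3.4 Hardness analysis

The factor $w$ comes from keeping one chain out of $w$. We show that it cannot be improved under the following assumption.

**Assumption 3.4 (Unique Games Conjecture; Khot, 2002).** For every $\epsilon_0>0$ there is an $R$ for which the following problem is NP-hard. The input is a graph in which each edge requires the labels in $[R]$ of its endpoints to correspond under a given permutation. One must distinguish instances where some labeling satisfies a $1-\epsilon_0$ fraction of the edges from those where none satisfies more than $\epsilon_0$.

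**Theorem 3.5 (Width is the threshold).** *Fix an integer $w\ge2$, a constant $\beta\ge1$, and $\epsilon,\delta\in(0,1/2)$. Under Assumption 3.4, given an instance of width $w$ in the independent model and a number $C$, it is NP-hard to distinguish the following cases.*

- **Yes:** *some allocation has $c(\mathbf a)\le C$ and $\Pr(L_{\mathbf a}\le\mu)\ge1-\delta$.*
- **No:** *every allocation with $c(\mathbf a)\le\beta C$ has $\Pr(L_{\mathbf a}\le(w-\epsilon)\mu)\le\delta$.*

*This holds even when all nodes have the same $w+1$ executors: one with cost $1$ and latency $0$, and $w$ free executors with two-point latency laws.*

**Corollary 3.6.** *Suppose Assumption 3.4 holds, and consider the independent model.*

1. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the infimum of achievable stretches for width $w$ is exactly $w$. In particular, no constant stretch is achievable for unrestricted pools.*
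2. *Fix $K\ge3$ and $\epsilon,\delta\in(0,1/2)$. With $K$ executors and no costs, it is NP-hard to distinguish whether some allocation meets $\mu$ with probability at least $1-\delta$, or every allocation meets $(K-1-\epsilon)\mu$ with probability at most $\delta$.*

**Interpretation.** In the hard instances, the free executors have progressively longer and rarer delays. Edges come in $w$ types, and a type-$a$ edge has just enough fan-in to expose the delays of executor $a$. A path that leaves every node by the matching edge type collects total delay about $w\mu$.

A good allocation changes executors occasionally, so that a typical path collects only a $1/w$ share of this total. It buys the instant executor only where a path has already collected too much. The graph stores these running totals in a form that can be read with a solution to a unique game. Without such a solution, no cheap set of nodes blocks all matching paths.

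## 4 Conclusion

With constant-factor slack in cost and risk, the optimal deadline stretch is $1$ in the robust model. In the independent model it equals the width of the executor pool, assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. These results concern one query with known latency laws and do not cover learning those laws online. The lower bound is asymptotic and uses large graphs, so it does not prevent exact optimization of small workflows.

## A Appendix

### A.1 Complete buffered MILP

Let $z_i(a)$ indicate the chosen executor, $v_i(a)$ its planned duration, and $F_i$ the planned finish time. The program is
$$\begin{aligned}
\min\ &\sum_{i,a}c_i(a)z_i(a)\\
\text{s.t. }&\sum_a z_i(a)=1,\qquad z_i(a)\in\{0,1\},\qquad 0\le v_i(a)\le\mu z_i(a),\\
&\sum_a v_i(a)\le F_i\le\mu,\qquad F_i\ge F_j+\sum_a v_i(a)\quad\text{for }(j,i)\in\mathcal E,\\
&\sum_{i,a}\Big[q_i(a)z_i(a)+\frac1b\sum_{x\le\mu}\Pr(D_i(a)=x)\,\big(xz_i(a)-v_i(a)\big)_+\Big]\le r.
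\end{aligned}\tag{4}$$
Each positive part needs one auxiliary continuous variable, so the size is linear in the input.

### A.2 Theoretical Analysis

Both upper bounds use the following observation.

**Lemma A.1 (Splitting).** *Any finite list of numbers in $[0,\mu]$ contains, for some $k\ge0$, $k$ disjoint groups, each of sum greater than $\mu$, such that the whole list sums to at most $(2k+1)\mu$.*

*Proof.* Scan the list and close a group as soon as its sum exceeds $\mu$. Each closed group has sum at most $2\mu$, and the remainder has sum at most $\mu$. ∎

#### A.2.1 Guarantees under arbitrary dependence

**Proof of Proposition 3.1.** Take a path of $n$ nodes, each with latency $1$ with probability $2\delta/n$ and $0$ otherwise. Under any joint law, Markov's inequality gives $\Pr(L>1)=\Pr(L\ge2)\le\delta$. A node's quantile is $0$ only if $\delta_i\ge2\delta/n$, which holds for at most $n/2$ nodes. ∎

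**Proof of Theorem 3.2.**

*Step 1: Safety.* Write $D_i=D_i(a_i)$. We always have $L_{\mathbf a}\le L(\mathbf d)+\sum_i(D_i-d_i)_+$. Hence $L_{\mathbf a}>L(\mathbf d)+b$ implies
$$\sum_i\Big[\mathbf 1\{D_i>\mu\}+\tfrac1b(D_i-d_i)_+\mathbf 1\{D_i\le\mu\}\Big]\ge1.$$
Taking expectations gives
$$\Pr\big(L_{\mathbf a}>L(\mathbf d)+b\big)\le\sum_i\psi_i(a_i,d_i),\tag{5}$$
which proves part 1.

*Step 2: A dual certificate.* Let $\mathbf a$ be feasible. A *witness* $\omega$ is a set $S$ of nodes on a common path, together with support values $(x_i)_{i\in S}$ whose sum exceeds $\mu$. Consider weights $y_\omega\ge0$ such that, for each $(i,x)$, the witnesses assigning $x$ to $i$ have total weight at most $\Pr(D_i=x)$.

We claim that $\sum_\omega y_\omega\le\delta$. Otherwise, scale the weights down, if necessary, to a total in $(\delta,1]$. Choose $\omega$ with probability $y_\omega$, choosing none with the remaining probability, and give its nodes their witness values. Draw every other latency from the normalized unused part of its marginal. This joint law has the correct marginals and violates the deadline with probability greater than $\delta$, a contradiction.

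By linear programming duality, there are functions $g_i\ge0$ with
$$\sum_i\mathbb E\,g_i(D_i)\le\delta,\qquad\sum_{i\in S}g_i(x_i)\ge1\quad\text{for every witness}.$$

*Step 3: Planned durations.* Let $d_i$ be the maximum of $0$ and of $x-2\mu g_i(x)$ over support values $x\le\mu$. For such values, $(x-d_i)_+\le2\mu g_i(x)$. For support values $x>\mu$, a one-node witness gives $g_i(x)\ge1$. Since $b\le2\mu$,
$$\sum_i\psi_i(a_i,d_i)\le\frac{2\mu}b\sum_i\mathbb E\,g_i(D_i)\le\frac{2\mu\delta}b.$$
On any path, take the maximizing values $x_i$ at the nodes with $d_i>0$. Lemma A.1 gives $k$ disjoint witnesses among them, so $\sum g_i(x_i)\ge k$. Therefore
$$\sum d_i=\sum x_i-2\mu\sum g_i(x_i)\le(2k+1)\mu-2k\mu=\mu.$$
This proves part 2.

*Step 4: Rounding.* Solve the linear relaxation of (4) with $b=\epsilon\mu$ and $r=2\delta/\epsilon$. By part 2, its value is at most $\mathrm{OPT}$. For $z_i(a)>0$, put $d_i(a)=v_i(a)/z_i(a)$. The last constraint of (4) then reads $\sum_{i,a}z_i(a)\psi_i(a,d_i(a))\le r$.

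At each node, discard the executors whose cost or $\psi_i(a,d_i(a))$ exceeds $1/\epsilon$ times the corresponding $z_i$-average. By Markov's inequality, mass at least $1-2\epsilon$ remains. Select the remaining executor with the smallest $d_i(a)$, which is at most $\sum_{a'}v_i(a')/(1-2\epsilon)$.

The result has cost at most $\mathrm{OPT}/\epsilon$, total $\psi$ at most $2\delta/\epsilon^2$, and planned critical path at most $\mu/(1-2\epsilon)\le(1+4\epsilon)\mu$. Part 3 follows from (5). ∎

#### A.2.2 Guarantee for DOME

We use the van den Berg–Kesten–Reimer inequality (Reimer, 2000): under a finite product measure, the probability that an event $A$ is certified by $k$ pairwise disjoint sets of coordinates is at most $\Pr(A)^k$.

**Proof of Theorem 3.3.** Let $L'_{\mathbf a}$ be the critical path after every latency is capped at $\mu$, and let $\mathbf a^\star$ be optimal.

*Step 1: Bounds for the optimum.* Any latency above $\mu$ violates the deadline. By independence, $1-\exp(-\sum_i q_i(a_i^\star))\le\delta$, so $\sum_i q_i(a_i^\star)\le2\delta$.

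If $L'_{\mathbf a^\star}>(2k-1)\mu$, Lemma A.1 gives $k$ disjoint node sets that each certify $L_{\mathbf a^\star}>\mu$. This has probability at most $\delta^k$. Integrating the tail gives
$$\mathbb E(L'_{\mathbf a^\star}-\mu)_+\le2\mu\sum_{k\ge1}\delta^k\le4\delta\mu.$$

*Step 2: Sampling error.* Put $\alpha=w(1+\epsilon)/(1-2\epsilon)\le(1+6\epsilon)w$. By Hoeffding's inequality, the following both hold except with probability $e^{-2N\delta^2/n^2}+K^ne^{-2N\delta^2}\le0.02$:

- The allocation $\mathbf a^\star$ is feasible for (3).
- For every allocation, $\Pr(L'_{\mathbf a}>\alpha\mu)$ exceeds its frequency among the scenarios by at most $\delta$.

*Step 3: Rounding.* The returned allocation has cost at most $\mathrm{OPT}/\epsilon$ and satisfies $\sum_i q_i(a_i)\le2\delta/\epsilon$. At each node, the chosen chain retains mass at least $(1-2\epsilon)/w$, and $a_i$ is its fastest remaining member. Hence
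$$D_i^j(a_i)\le\frac{w}{1-2\epsilon}\,\bar D_i^j\qquad\text{for all }i,j.$$
In any scenario where the capped critical path of $\mathbf a$ exceeds $\alpha\mu$, we thus have $L(\bar{\mathbf D}^j)>(1+\epsilon)\mu$. By (3), such scenarios form at most a $5\delta/\epsilon$ fraction. Consequently,
$$\Pr(L_{\mathbf a}>\alpha\mu)\le\frac{5\delta}\epsilon+\delta+\frac{2\delta}\epsilon\le\frac{8\delta}\epsilon.\qquad∎$$

#### A.2.3 Preliminaries for the lower bound

A *game* is a distribution on arcs $(u,u',\pi)$, where $\pi$ is a permutation of $[R]$ and both endpoints have the same marginal $p$. A pair of labelings $(\sigma,\sigma')$ satisfies an arc if $\pi(\sigma(u))=\sigma'(u')$. The *value* of the game is the largest probability with which a pair satisfies a random arc. We use two published results.

**Parallel repetition (Rao, 2011).** If a game has value at most $1-\xi$, its $m$-fold product has value at most $e^{-c_0\xi^2m}$, where $c_0>0$ is an absolute constant.

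**Common influential coordinates (Mossel, 2010).** Let $(S,S')$ be a pair of finitely supported random variables whose joint support is a connected bipartite graph, and let $\epsilon_1>0$. There are $k,\zeta>0$ with the following property for every $R$. Let $(\mathbf S,\mathbf S')$ consist of $R$ independent copies of the pair. If $f(\mathbf S)$ and $g(\mathbf S')$ are $\{0,1\}$-valued, have means at least $\epsilon_1$, and satisfy $\mathbb E[fg]=0$, then some coordinate $j$ has
$$\mathrm{Inf}_j^{\le k}(f)\ge\zeta\quad\text{and}\quad\mathrm{Inf}_j^{\le k}(g)\ge\zeta.$$
Here $\mathrm{Inf}_j^{\le k}(f)$ is the sum of the squared norms of the Efron–Stein components of $f$ that involve $j$ and have degree at most $k$. These influences sum to at most $k$, so at most $k/\zeta$ of them reach $\zeta$.

An instant executor still passes on upstream delay, so we cannot delete the parts of a task graph that come from violated arcs. We therefore need games that are satisfied on whole neighborhoods, in the spirit of Khot and Regev (2008). Call a vertex *$H$-safe* for $\sigma$ if $(\sigma,\sigma)$ satisfies every arc on every walk of at most $H$ steps from it.

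**Lemma A.2 (Safe neighborhoods).** *Under Assumption 3.4, for every integer $H\ge1$ and all $\gamma,\lambda\in(0,1)$, there is an $R$ for which it is NP-hard to distinguish the following games.*

- **Yes:** *for some labeling, the $H$-safe vertices have $p$-measure at least $1-\gamma$.*
- **No:** *the value is at most $\lambda$.*

*All probabilities in these games have a common denominator of polynomial size.*

*Proof.* Fix $m$ with $\exp(-c_0m/(8H+4)^2)\le\lambda$. Start from Assumption 3.4 with $\epsilon_0=\min\{\gamma/m,1/3\}$. Replace each edge by a path of $2H+1$ edges. The middle edge carries the original permutation, and the others carry the identity. To sample an arc, choose a uniformly random directed edge, and with probability $1/2$ replace it by an identity loop at its tail. Output the $m$-fold product of this game.

In the Yes case, extend the good labeling along the identity edges. Only the middle edges of violated paths fail, and only the interior vertices of those paths can be unsafe. These vertices have measure at most $\gamma/m$. A tuple of safe vertices is safe in the product, so the unsafe measure there is at most $\gamma$.

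In the No case, suppose $(\sigma,\sigma')$ fails with probability $\xi$ before repetition. The probability that $\sigma\ne\sigma'$ and the failure probability on non-loop arcs sum to $2\xi$. Thus $\sigma$ alone violates at most a $2\xi$ fraction of the subdivided edges, and at most a $2\xi(2H+1)$ fraction of the original edges. It follows that $\xi\ge1/(8H+4)$, and parallel repetition gives value at most $\lambda$. ∎

#### A.2.4 A graph with typed edges

We first build an intermediate graph whose edges have types in $[w]$. Fix an integer $\rho\ge7w/\epsilon$, and set
$$\ell_a=\rho^{a-1}\quad(a\in[w]),\qquad\Delta=w\rho^w.$$
For a word $h$ over $[w]$, let $|h|$ be its length and let $\ell(h)=\sum_t\ell_{h_t}$.

**Epochs.** An *epoch* is a word $e$ with $\ell(e)\ge\Delta$ whose proper prefixes all have $\ell$-value below $\Delta$. Thus $|e|\le\Delta$ and $\ell(e)\le\Delta+\ell_w$. Its *charge* to $c\in[w]$ is
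$$\mathrm{ch}(e,c)=\ell_c\big(1+\#\{t:e_t\ge c\}\big).$$
Since $\sum_{c\le a}\ell_c\le\frac\rho{\rho-1}\ell_a$,
$$\mathrm{ch}(e,c)\le3\Delta,\qquad\sum_{c}\mathrm{ch}(e,c)\le w\ell_w+\frac\rho{\rho-1}\ell(e)\le\Big(1+\frac5\rho\Big)\Delta.\tag{6}$$

**Histories.** Every word parses uniquely into epochs followed by a remainder of $\ell$-value below $\Delta$. For an integer $T$, a word is an *open history* if it has fewer than $T$ epochs. It is a *final history* if it consists of exactly $T$ epochs. Every history has length at most $H=T\Delta$, and every final history has $\ell(h)\ge H$.

The *class* $[h]$ records the multiset of epochs of $h$ and its remainder. It determines $|h|$, $\ell(h)$, and each $[ha]$. There are finitely many epochs and remainders, so the number $B$ of classes is polynomial in $T$.

**Constants.** Choose $T\ge3w\rho$ and a rational $\gamma$ with
$$\exp\Big(-\frac{2T}{9w^2\rho^2}\Big)\le\gamma\le\frac1{48\beta B(H+1)^w}.\tag{7}$$
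This is possible for large $T$, because the left side decays exponentially and the right side polynomially. Set
$$\theta=\Big(1+\frac6\rho\Big)\frac Hw,\qquad\mu=\theta+3\Delta\le\Big(1+\frac7\rho\Big)\frac Hw.$$
By the choice of $\rho$, we have $H>(w-\epsilon)\mu$.

**The counter.** A randomized counter reads a history one letter at a time. Its state is either $\bot$ or a pair $(\tau,c)$ consisting of a running total and a color in $[w]$. It starts at $(0,c)$ with $c$ uniform. The state $\bot$ is absorbing. From $(\tau,c)$, reading a letter has the following effect:

- With probability $\gamma/H$, the counter moves to $\bot$.
- Otherwise, if the letter completes an epoch $e$, it moves to $(\tau+\mathrm{ch}(e,c),c')$ with $c'$ fresh and uniform.
- Otherwise, it stays at $(\tau,c)$.

Let $\nu_h$ be its law after reading $h$. Conditional on avoiding $\bot$, the total is a sum of independent charges, one per epoch, and the current color is independent and uniform. Hence $\nu_h$ depends only on $[h]$. By (6), (7), and Hoeffding's inequality,
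$$\nu_h(\bot)+\nu_h(\tau>\theta)\le2\gamma.\tag{8}$$

Every state can move to $\bot$, so the states before and after any letter have connected joint support. Take $k,\zeta$ from Mossel's theorem with $\epsilon_1=1/(4w)$, valid for all of these finitely many pairs. Apply Lemma A.2 with $H$, $\gamma$, and a constant $\lambda$ satisfying
$$w^{H+1}\lambda(k/\zeta)^2\le1/4.\tag{9}$$

**Jobs and edges.** A *job* is a triple $y=([h],u,\mathbf s)$, where $u$ is a vertex of the game and $\mathbf s\in(\operatorname{supp}\nu_h)^R$. Its weight is
$$\mathrm{wt}(y)=p(u)\,\nu_h^{\otimes R}(\mathbf s)/B,$$
and the weights sum to $1$. For open $h$, put a *type-$a$ edge* from $([h],u,\mathbf s)$ to $([ha],u',\mathbf s')$ if there is an arc $(u,u',\pi)$ such that, for every $j$, the counter can move from $s_j$ to $s'_{\pi(j)}$ on reading $a$ after $h$. The graph is acyclic, and its paths have at most $H$ edges. The endpoints of an edge determine its type.

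Suppose jobs are colored by $\{0,\dots,w\}$. Given a path, cut it at all edges of type at least $a$, and let $N_a$ count the pieces that contain a job of color $a$. The *load* of the path is $\sum_{a=1}^w\ell_aN_a$.

**Lemma A.3 (Yes case).** *There is a coloring in which color $0$ has weight at most $3\gamma$ and every path has load at most $\mu$.*

*Proof.* Let $\sigma$ be the labeling from Lemma A.2. Give $([h],u,\mathbf s)$ color $c$ if $u$ is $H$-safe and $s_{\sigma(u)}=(\tau,c)$ with $\tau\le\theta$. Give it color $0$ otherwise. By (8), color $0$ has weight at most $3\gamma$.

Take a path and remove its initial jobs of color $0$. What remains, if anything, starts at a safe vertex. The states $s_{\sigma(u)}$ along it therefore form a possible trajectory of the counter.

Group its jobs by their number of completed epochs. Within a group, all states other than $\bot$ equal one pair $(\tau,c)$. The group contributes at most
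$$\ell_c\big(1+\#\{\text{edges inside the group of type at least }c\}\big)$$
to the load. This is always at most $3\Delta$. If the path goes on to complete the epoch $e$, it is at most $\mathrm{ch}(e,c)$.

Consider the last group that contains a nonzero color. The counter has avoided $\bot$ until that group, so the charges of all earlier groups have been added to its total. That total is at most $\theta$. The load is therefore at most $\theta+3\Delta=\mu$. ∎

**Lemma A.4 (No case).** *Let $Z$ be a set of jobs of weight at most $1/(8B)$. For each open history $h$, let $\chi_h$ be any map from the jobs of class $[h]$ to $[w]$. Then there are a final history $a_1\cdots a_m$ and a path $y_0,\dots,y_m$ avoiding $Z$ such that, for each $t$, the edge $y_{t-1}\to y_t$ has type*
$$a_t=\chi_{a_1\cdots a_{t-1}}(y_{t-1}).$$

*Proof.*

*Step 1: Jobs from which the path can be completed.* For final $h$, let $W_h$ contain all jobs of class $[h]$ outside $Z$. For open $h$, let $W_h$ contain each job $y\notin Z$ of class $[h]$ that has an edge into $W_{ha}$ for $a=\chi_h(y)$. It suffices to show that $W_\emptyset$ is nonempty.

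Let $A_{h,a}$ be the set of jobs of class $[h]$ outside $Z\cup W_h$ with $\chi_h=a$. No edge goes from $A_{h,a}$ to $W_{ha}$. For a set of jobs of class $[h]$, its *density at $u$* is the $\nu_h^{\otimes R}$-measure of its section at $u$.

*Step 2: Few arcs are exceptional.* Call $(u,u',\pi)$ *exceptional for $(h,a)$* if $A_{h,a}$ has density at least $1/(4w)$ at $u$ and $W_{ha}$ has density at least $1/2$ at $u'$.

For such an arc, align the coordinates by $\pi$ and apply Mossel's theorem to the indicators of the two sections. Their product vanishes because no edge joins the sets. Hence some $j$ has low-degree influence at least $\zeta$ on the first section, and $\pi(j)$ has such influence on the second.

For fixed $(h,a)$, let $\sigma(u)$ be a random influential coordinate of the section of $A_{h,a}$ at $u$, or an arbitrary label if there is none. Define $\sigma'$ independently in the same way from $W_{ha}$. Each exceptional arc is satisfied with probability at least $(\zeta/k)^2$. The exceptional arcs therefore have measure at most $\lambda(k/\zeta)^2$.

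*Step 3: One walk serves all histories.* Draw a stationary walk $u_0,\dots,u_H$ in the game. There are at most $w^{H+1}$ pairs $(h,a)$. By (9), with probability at least $3/4$, the arc leaving $u_{|h|}$ is not exceptional for $(h,a)$, for any such pair.

By Markov's inequality and a union bound over classes, the probability that $Z$ has density above $1/4$ in some class $[h]$ at $u_{|h|}$ is at most $4B\,\mathrm{wt}(Z)\le1/2$. Fix a walk on which neither bad event occurs.

*Step 4: Backward induction.* We show that $W_h$ has density at least $1/2$ at $u_{|h|}$. For final $h$, its density is at least $3/4$. For open $h$, the induction hypothesis and Step 3 imply that each $A_{h,a}$ has density below $1/(4w)$ at $u_{|h|}$. Together with $Z$, these sets have density at most $1/2$, and every other job of the class lies in $W_h$. ∎

#### A.2.5 From typed edges to independent latencies

**Proof of Theorem 3.5.**

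*Step 1: The task graph.* Let $J$ be a common denominator of the job weights. It has polynomial size, and there are at most $J$ jobs. Set
$$\phi_*=\tfrac12(J+1)^{-(H+1)},\qquad\Lambda=\big\lceil2^H\phi_*^{-1}\log(H/\delta)\big\rceil,\qquad Q=\Big\lceil\frac{w(J\Lambda)^2}{\delta\gamma}\Big\rceil.$$
Let $Q_a=Q^{2^{w-a}}$, and let $X=[Q_1]\times\dots\times[Q_w]$ be a set of *addresses*. An *$a$-cell* is a maximal set of addresses that agree in coordinates $a+1,\dots,w$. It has $M_a=Q_1\cdots Q_a$ elements, with $M_0=1$.

For each job $y$ and address $x$, create $J\,\mathrm{wt}(y)$ task nodes located at $(y,x)$. For each type-$a$ edge $y\to y'$, connect all nodes at $(y,x)$ to all nodes at $(y',x')$ whenever $x$ and $x'$ lie in the same $a$-cell. Every node has the following executors:

- Executor $0$ has cost $1$ and latency $0$.
- Executor $a\in[w]$ has cost $0$. With probability $\Lambda/M_a$ it is *slow* and takes time $\ell_a$. Otherwise it takes time $0$.

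The $w$ free executors are pairwise incomparable, and executor $0$ is comparable with all of them, so the width is $w$. Put $C=3\gamma J|X|\ge1$. Since $w$, $H$, and $R$ are constants, the construction takes polynomial time.

*Step 2: The Yes case.* Give each node at $(y,x)$ the color of $y$ from Lemma A.3 as its executor. The cost is at most $C$.

Exactly $JM_{a-1}$ nodes have their address in a given $(a-1)$-cell. The probability that some $(a-1)$-cell contains two slow nodes with executor $a$ is at most
$$\frac{M_w}{M_{a-1}}\Big(JM_{a-1}\frac{\Lambda}{M_a}\Big)^2=(J\Lambda)^2\,\frac{Q_{a+1}\cdots Q_w}{Q_a}=\frac{(J\Lambda)^2}{Q}\le\frac\delta w.$$
With probability at least $1-\delta$, this happens for no $a$.

A piece of a path that uses only types below $a$ stays in one $(a-1)$-cell. It then contains at most one slow node with executor $a$. The latency of any path is therefore at most the load of its sequence of jobs, which is at most $\mu$.

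*Step 3: The No case, with random addresses.* Fix an allocation of cost at most $\beta C$. At each $(y,x)$ keep one node, choosing one with a nonzero executor if possible, and let $\chi(y,x)$ be its executor. If $\chi(y,x)=0$, all $J\,\mathrm{wt}(y)$ nodes there use executor $0$. For a uniform address $x$, it follows that
$$\mathbb E\,\mathrm{wt}\{y:\chi(y,x)=0\}\le3\beta\gamma.$$

Draw independent uniform addresses $\xi^0,\dots,\xi^H$. Put $x_\emptyset=\xi^0$. Obtain $x_{ha}$ from $x_h$ by replacing its first $a$ coordinates with those of $\xi^{|h|+1}$. Every $x_h$ is one of the $(H+1)^w$ addresses $(\xi_1^{t_1},\dots,\xi_w^{t_w})$, each of which is uniform.

Let $Z$ contain the jobs that have $\chi=0$ at any of these addresses. By (7), $\mathbb E\,\mathrm{wt}(Z)\le1/(16B)$. With probability at least $1/2$, Lemma A.4 therefore applies to $\chi_h(y)=\chi(y,x_h)$, redefined arbitrarily on $Z$.

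The typed graph has at most $(J+1)^{H+1}$ paths. Hence there is one fixed path $y_0,\dots,y_m$, whose types $a_1\cdots a_m$ form a final history, such that
$$\Pr\big(\chi(y_{t-1},x_{t-1})=a_t\text{ for all }1\le t\le m\big)\ge\phi_*,\qquad\text{where }x_t=x_{a_1\cdots a_t}.\tag{10}$$

*Step 4: A path of slow nodes.* For this fixed path, $(x_t)$ is a Markov chain with uniform marginals. Given $x_t$, the address $x_{t-1}$ is uniform in the $a_t$-cell of $x_t$. Let $\phi_t(x)$ be the probability of the first $t$ conditions in (10), given $x_t=x$. Then $\phi_0=1$ and
$$\phi_t(x)=\frac1{M_{a_t}}\sum_{x'\text{ in the }a_t\text{-cell of }x}\mathbf 1\{\chi(y_{t-1},x')=a_t\}\,\phi_{t-1}(x').\tag{11}$$

We now draw the latencies and build a path backward. By (10), we can start at a node $(y_m,x)$ with $\phi_m(x)\ge\phi_*$. Suppose we have reached $(y_t,x)$ with $t\ge1$ and $\phi_t(x)\ge2^{t-m}\phi_*$. The summands in (11) lie in $[0,1]$. So at least a $2^{t-m-1}\phi_*\ge2^{-H}\phi_*$ fraction of the addresses $x'$ in the cell satisfy both
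$$\chi(y_{t-1},x')=a_t\qquad\text{and}\qquad\phi_{t-1}(x')\ge2^{t-1-m}\phi_*.$$

Each corresponding node is a predecessor of $(y_t,x)$ whose latency has not yet been examined. These nodes are slow independently with probability $\Lambda/M_{a_t}$. The probability that none is slow is at most $\exp(-\Lambda2^{-H}\phi_*)\le\delta/H$. If one is slow, move to it and continue.

With probability at least $1-\delta$, all $m\le H$ moves succeed. The resulting path has latency at least
$$\sum_{t=1}^m\ell_{a_t}\ge H>(w-\epsilon)\mu.\qquad∎$$

**Proof of Corollary 3.6.**

*Part 1.* Theorem 3.3 shows that every stretch above $w$ is achievable. A single deterministic node rules out stretches below $1$, which settles $w=1$.

For $w\ge2$, suppose a stretch $\alpha<w$ is achievable with constant $\beta$. Apply Theorem 3.5 with $\delta=1/(4\beta)$ and $\epsilon<\min\{w-\alpha,1/2\}$. In the Yes case, with probability at least $2/3$, the algorithm returns an allocation of cost at most $\beta C$ that meets $\alpha\mu$ with probability at least $3/4$. In the No case, every allocation within that cost meets $\alpha\mu$ with probability at most $1/4$. Checking the cost and simulating the returned allocation distinguishes the cases, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

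*Part 2.* Apply Theorem 3.5 with $w=K-1$, risk $\delta/2$, and $\beta=(2/\delta)\log(2/\delta)$. Make executor $0$ free, and give it latency $w\mu$ with probability $\delta/(2C)$ and latency $0$ otherwise.

In the Yes case, this adds at most $\delta/2$ to the risk. In the No case, an allocation that uses executor $0$ at most $\beta C$ times is covered by Theorem 3.5, since latencies have only increased. An allocation that uses it more often avoids a delay of $w\mu$ with probability at most $e^{-\beta\delta/2}=\delta/2$. ∎
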